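# Sharp minimax density estimation for censored lifetimes missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the density of a right censored lifetime, the sharp constant of the mean integrated squared error is known when lifetimes are missing completely at random. Here the availability of a lifetime may depend on its value in an unknown and arbitrarily rough way. The relative root mean square size of this dependence is at most $\epsilon$, and the main sample of size $n$ may be accompanied by $m\ge0$ observations with no missing. The minimax risk is found up to a factor $1+o(1)$ for all sequences $(m,\epsilon)$ that permit consistent estimation. The density belongs to a local Sobolev class of order $\alpha>0$ with a positive continuous anchor of the same smoothness, censoring is independent, and follow-up exceeds the interval of estimation with positive probability. The bound is attained by a windowed series estimator that uses $\epsilon$ and the Sobolev parameters but no nuisance function. For $m=0$, Pinsker's constant remains valid if and only if $\epsilon=o(n^{-\alpha/(2\alpha+1)})$. When $\epsilon$ is a small multiple of this rate, no estimator that is sharp adaptive under ignorable missing attains the new bound.

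*Keywords:* Adaptation, Extra sample, Nonignorable missing, Pinsker constant, Survival analysis.

## 1. Introduction

The problem is to estimate the density $f^T$ of a lifetime $T$ on $[0,b]$, under the mean integrated squared error (MISE), from right censored observations some of which are missing. Efromovich and Fuksman (2024), referred to below as EF, found the sharp minimax risk when the missing is unrelated to the data. We remove this restriction. The first subsection reviews earlier work, and the second describes the model and the results.

### 1.1. Review of known results

Sharp constants for Sobolev classes originate in Pinsker (1980). For densities, see Efromovich (1985) on adaptation, Dalelane (2005) on noninteger smoothness, Efromovich (2001) on censoring, and Efromovich (2004) on a known sampling bias.

For censored lifetimes missing completely at random (MCAR), Theorem 1 of EF is a sharp lower bound and their Theorems 2 and 3 attain it. For lifetimes missing at random (MAR), their Theorem 4 is an upper bound. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain rates, up to logarithms, for uncensored data with general MAR patterns.

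If lifetimes are missing not at random (MNAR), the density is not identified. The first open problem listed by EF is to determine what further information restores consistency and to build the corresponding theory. Two kinds of information are customary.

The first is a bound on the departure from MAR. Small mean square departures are used by Copas and Eguchi (2001) in parametric sensitivity analysis, and Armstrong and Kolesár (2021) study optimal inference for a parameter under local misspecification. Ma et al. (2024) give minimax rates for means under MNAR contamination, and Liu and Gao (2019) give pointwise rates for contaminated densities.

The second is an extra sample, see Efromovich (2018). Rates for combining an unbiased sample with a biased one are given by Chen, Zhang and Ye (2021) for a treatment effect and by Cai and Pu (2024) for regression. We know of no sharp MISE constant for an unknown missing mechanism restricted only in mean square.

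The use of two Lagrange multipliers for two quadratic constraints comes from optimal recovery, see Melkman and Micchelli (1979). Juditsky and Nemirovski (2018) use related duality to show that linear estimates are near optimal in Gaussian models.

### 1.2. Considered models, terminology and notations

Let $C$ be the censoring lifetime and $(V,\Delta):=(\min(T,C),I(T\le C))$. The availability $A\in\{0,1\}$ has the availability likelihood
$$w(t,\delta):=\mathbb P(A=1\mid V=t,\Delta=\delta),$$
an unknown measurable function. As in EF, the main sample of size $n$ follows one of two models.

- In the *partial* missing model it is from $(AV,\Delta,A)$, and we set $w_\delta:=\mathbb P(A=1\mid\Delta=\delta)$.
- In the *complete* missing model it is from $(AV,A\Delta,A)$, and we set $w_0=w_1:=\mathbb P(A=1)$.

In both models the restriction on the missing mechanism is
$$\mathbb E\{u^2(V,\Delta)\}\le\epsilon^2,\qquad u(t,\delta):=w(t,\delta)/w_\delta-1. \tag{1}$$
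The case $\epsilon=0$ is called *ignorable*. It is MAR in the partial model and MCAR in the complete one. For large $\epsilon$, (1) is no restriction at all.

An independent *extra sample* of size $m\ge0$ from $(V,\Delta)$ is also observed. The sequences $m=m_n$ and $\epsilon=\epsilon_n$ are arbitrary. For smoothness $\alpha>0$, put
$$n_*:=\min(n,\epsilon^{-(2\alpha+1)/\alpha}),\quad M:=m+n_*,\quad r:=M^{-2\alpha/(2\alpha+1)},\quad q:=\lceil\ln(M+3)\rceil .$$
It will be seen that $M$ is the effective sample size.

Section 2 presents the lower bound, an estimator attaining it, and a limit on adaptation. Section 3 evaluates the bound, Section 4 contains the proofs, and Section 5 concludes.

Survival functions and cumulative hazards are denoted by $S$ and $H$. The norm and inner product are those of $L_2[0,b]$. The cosine basis is $\varphi_0:=b^{-1/2}$, $\varphi_j(t):=(2/b)^{1/2}\cos(\pi jt/b)$, and the operator $D$ multiplies $\varphi_j$ by $D_j:=1+\pi|j|/b$. Generic positive constants are denoted by $B$.

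## 2. Theory

### 2.1. Lower bound

**Assumption 1.** *The lifetimes $T$ and $C$ are independent and have densities. The distribution of $C$ is fixed and $S^C(b)>0$. The numbers $w_0,w_1\in(0,1)$ are fixed. They may equal 1 if $\epsilon_n\equiv0$.*

**Assumption 2.** *The anchor density $f_0$ is positive and continuous on $[0,b]$, and $f^T=f_0+gI_{[0,b]}$, where*
$$\int_0^bg=0,\qquad\|D^\alpha g\|^2\le bQ,\qquad|g|\le f_0/q .$$

Denote by $\mathcal M_n(Q,\epsilon)$ the set of pairs $(f^T,w)$ that satisfy these assumptions and (1).

**Assumption 3.** *The oracle knows both samples, the missing model, $f_0$, $S^C$ and $(w_0,w_1,\alpha,Q,\epsilon)$. It does not know $u$.*

Set $s(t):=f_0(t)/S^C(t)$, $\bar s:=\max_{[0,b]}s$ and $N:=nw_1$. The Pinsker risk for $L$ censored observations is
$$\mathcal P(L):=P(\alpha,Q,b)\Big[\frac1{bL}\int_0^bs\Big]^{\frac{2\alpha}{2\alpha+1}},\qquad P(\alpha,Q,b):=b[Q(2\alpha+1)]^{\frac1{2\alpha+1}}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\frac{2\alpha}{2\alpha+1}}.$$

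For $x,\kappa\ge0$ define
$$v(x,\kappa):=\min\Big\{\frac{\lambda_1^2}N+\frac{\lambda_2^2}m:\ \kappa\lambda_1^2\le1,\ \ |1-\lambda_1-\lambda_2|\le x\sqrt{1-\kappa\lambda_1^2}\Big\}. \tag{2}$$
Here $\lambda_1,\lambda_2$ are the weights of the two samples. A sample of size zero must have weight zero, and $\min\emptyset:=\infty$.

Truncating $\lambda_1$ to $[0,1]$ and then $\lambda_2$ to $[0,1-\lambda_1]$ preserves the constraints, so minimizers are taken in $[0,1]^2$. The function $v$ is nonincreasing in $x$, nondecreasing in $\kappa$, and zero for $x\ge1$. The new bound is
$$R_n:=R(N,m,\epsilon):=\inf_{\Omega,\nu>0}\Big\{bQ\,\Omega^{-2\alpha}+\nu\epsilon^2+\frac\Omega\pi\int_0^bs(t)\int_0^1v\Big(z^\alpha,\frac{s(t)}\nu\Big)dz\,dt\Big\}. \tag{3}$$

**Theorem 1.** *Let Assumptions 1–3 hold in either missing model. If $M\to\infty$, then $R_n\asymp r$ and*
$$\inf_{\tilde f}\ \sup_{\mathcal M_n(Q,\epsilon)}\mathbb E\|\tilde f-f^T\|^2\ge R_n(1+o(1)), \tag{4}$$
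*where the infimum is over all oracle-estimators. Along any subsequence on which $M$ is bounded, the left side of (4) is bounded away from zero.*

If $m=\epsilon=0$, then $M=n$, Assumption 2 gives the class of EF, and $R_n=\mathcal P(nw_1)$. This is their Theorem 1, whose proof also uses positivity of the anchor. For $w_0\ne w_1$ it is the lower bound matching their Theorem 4.

### 2.2. Efficient estimator

The weights in (3) depend on both frequency and time, so the estimator uses windows. Fix an even $C^\infty$ function $\chi$ supported on $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi^2(\cdot-k)=1$. For $K:=\lceil\ln q\rceil$ and $0\le k\le K$, set
$$\chi_k(t):=\chi(Kt/b-k)I(0\le t\le b),\qquad\ell_k:=\int\chi_k^2 .$$

**Algorithm of density estimation.** The inputs are the data and $(\alpha,Q,\epsilon)$. Index $i=1$ refers to the main sample and $i=2$ to the extra one.

*Step 1.* If $m<M/q$, discard the extra sample and set $m=0$. If $n_*<M/q$, discard the main sample and set $N=\hat N=\epsilon=0$. At most one sample is discarded, and $M,q$ keep their values.

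*Step 2.* Reserve a fraction $1/q$, rounded up, of each retained sample as a pilot. From the main pilot compute the sample proportions $\hat w_\delta$ and $\hat N:=n\hat w_1$. Let $\hat{\mathbb P}_i$ be the empirical measure of $(V,\Delta)$ in pilot $i$. For $i=1$, available cases are weighted by $1/\hat w_\Delta$ and missing cases by zero. Put
$$\hat S_i(t):=\exp\Big\{-\int_{[0,t]}\frac{\hat{\mathbb P}_i(V\in dz,\Delta=0)}{\hat{\mathbb P}_i(V\ge z)}\Big\},\qquad\hat s_k:=\frac1{\ell_k}\int\frac{\Delta\chi_k^2(V)}{\hat S_i^2(V)}\,d\hat{\mathbb P}_i ,$$
where either retained pilot may be used for $\hat s_k$.

*Step 3.* Choose rational $\Omega,\nu>0$ that minimize, within the factor $1+1/q$,
$$\hat R(\Omega,\nu):=bQ\,\Omega^{-2\alpha}+\nu\epsilon^2+\frac\Omega\pi\sum_k\ell_k\hat s_k\int_0^1\hat v(z^\alpha,\hat s_k/\nu)\,dz .$$
Here $\hat v$ is (2) with $\hat N$ in place of $N$. Set $x_j:=(\pi j/(b\Omega))^\alpha I(j>q)$, and let $(\lambda_{1kj},\lambda_{2kj})$ be the minimizer in $\hat v(x_j,\hat s_k/\nu)$.

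*Step 4.* Outside the pilots, compute the sample means
$$\hat\theta_{1kj}\ \text{ of }\ \frac{A\Delta\chi_k(V)\varphi_j(V)}{\hat w_1\hat S_1(V)},\qquad\hat\theta_{2kj}\ \text{ of }\ \frac{\Delta\chi_k(V)\varphi_j(V)}{\hat S_2(V)} .$$
The estimate $\hat f$ is the finite sum
$$\sum_{k=0}^K\sum_{j\ge0}(\lambda_{1kj}\hat\theta_{1kj}+\lambda_{2kj}\hat\theta_{2kj})\chi_k(t)\varphi_j(t),$$
truncated to $[0,q]$. If some step is undefined, set $\hat f:=0$.

**Assumption 4.** *The anchor satisfies $\|D^\alpha f_0\|<\infty$ and $\int_b^\infty f_0>0$.*

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold in either missing model, and let $M\to\infty$. Then*
$$\sup_{\mathcal M_n(Q,\epsilon)}\mathbb E\|\hat f-f^T\|^2\le R_n(1+o(1)).$$
*If $\alpha>1/2$ and $\eta>0$ is fixed, Assumptions 2 and 4 may be replaced by the global conditions $\|D^\alpha f^T\|^2\le bQ$, $\min_{[0,b]}f^T\ge\eta$ and $S^T(b)\ge\eta$. The MISE is then uniformly at most $R_n(1+o(1))$, with $R_n$ computed from $f^T$ in place of $f_0$.*

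**Corollary 1.** *Under Assumptions 1–4, the minimax MISE tends to zero if and only if $\min(\epsilon,1/m)\to0$, and then it equals $R_n(1+o(1))$. If $m\to\infty$ and $\epsilon m^{\alpha/(2\alpha+1)}\to\infty$, it equals $\mathcal P(m)(1+o(1))$, however large the main sample is.*

Without an extra sample, the minimizer in (2) is explicit. For $x,\kappa\le1$ it is
$$\lambda(x,\kappa)=\frac{1-x^2}{1+x\sqrt{1-\kappa+\kappa x^2}}. \tag{5}$$
This weight increases from Pinsker's $1-x$ at $\kappa=0$ to $(1-x^2)/(1+x^2)$ at $\kappa=1$. So, at a given cutoff, MNAR calls for less shrinkage. The reason is that the least favorable mechanism flattens the features of the density. Put $\Psi(\kappa):=\int_0^1\lambda^2(z^\alpha,\kappa)\,dz$.

**Corollary 2.** *Let Assumptions 1–4 hold, $m=0$ and $\epsilon\to0$. The minimax MISE is asymptotically equal to*
$$R_n=\inf_{\nu\ge\bar s}\Big\{\nu\epsilon^2+P(\alpha,Q,b)\Big[\frac1{bnw_1}\int_0^bs(t)\frac{\Psi(s(t)/\nu)}{\Psi(0)}\,dt\Big]^{\frac{2\alpha}{2\alpha+1}}\Big\}. \tag{6}$$
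*It equals $\mathcal P(nw_1)(1+o(1))$ if and only if $\epsilon=o(n^{-\alpha/(2\alpha+1)})$.*

### 2.3. Adaptation

For ignorable missing, EF recommend blockwise shrinkage to adapt to the Sobolev parameters. Sharp adaptation of this kind is incompatible with efficiency under MNAR.

**Theorem 3.** *Let Assumptions 1 and 2 hold, $m=0$ and $Q>0$. For every sufficiently small $c>0$ there are $Q_0\in(0,Q)$ and $\eta>0$ with the following property. If an estimator $\tilde f$, which may use $f_0,S^C,w_0,w_1$ and $\alpha$, attains the bound (4) over $\mathcal M_n(Q_0,0)$, then for $\epsilon=cn^{-\alpha/(2\alpha+1)}$*
$$\liminf_{n\to\infty}R_n^{-1}\sup_{\mathcal M_n(Q,\epsilon)}\mathbb E\|\tilde f-f^T\|^2\ge1+\eta .$$

Thus no single estimator is efficient for all $(Q,\epsilon)$.

## 3. Numerical illustration

Let $m=0$, $\alpha=1$, and let $s$ be constant. Inverting (5) and integrating by parts gives
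$$\Psi(\kappa)=\int_0^1\frac{2\lambda(1-\lambda)}{\sqrt{1-\kappa\lambda^2}}\,d\lambda=\frac1\kappa\Big[2-\sqrt{1-\kappa}-\frac{\arcsin\sqrt\kappa}{\sqrt\kappa}\Big].$$
Let $\tau:=s\epsilon^2/\mathcal P(N)$ be the largest squared MNAR bias in units of the Pinsker risk. Then (6) becomes
$$R_n/\mathcal P(N)=\inf_{0<\kappa\le1}\{\tau/\kappa+(3\Psi(\kappa))^{2/3}\}.$$

Table 1: Increase of the minimax MISE caused by MNAR

| $\tau$ | 0 | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|---|
| $R_n/\mathcal P(N)$ | 1.00 | 1.02 | 1.07 | 1.24 | 2.18 |

The two sources of error do not simply add. A squared bias equal to 1% of the Pinsker risk raises the minimax risk by about 7%. These are values of the asymptotic formula, not simulation results.

## 4. Proofs

We write $f:=f^T$. The first lemma identifies (3) with a Bayes risk, the second localizes the Sobolev norm, and the third controls the effect of MNAR on the estimated censoring distribution.

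By the Cauchy–Schwarz inequality, for $\kappa>0$ every pair feasible in (2) satisfies
$$[(1-\lambda_1-\lambda_2)\xi-\lambda_1\zeta]^2\le x^2\xi^2+\zeta^2/\kappa,\qquad\xi,\zeta\in\mathbb R. \tag{7}$$

Write $\iint F:=\pi^{-1}\int_0^b\int_0^\infty F(t,\omega)\,d\omega\,dt$. Inside such integrals, $x:=(\omega/\Omega)^\alpha$ and $\kappa:=s(t)/\nu$. The last term of (3) is then $\iint sv$.

Elementary integration gives Pinsker's identities. For $0<L<\infty$, the minimum over $\Omega$ of $bQ\Omega^{-2\alpha}+\iint s(1-x)_+^2/L$ is $\mathcal P(L)$. At the minimizing $\Omega$, the function $\gamma:=(1-x)_+/(Lx)$ satisfies
$$\iint s\omega^{2\alpha}\gamma=bQ,\qquad\iint\frac{s\gamma}{1+L\gamma}=\iint\frac{s(1-x)_+}L=\mathcal P(L). \tag{8}$$

We have $v(x,0)=(1-x)_+^2/(N+m)$. For $\nu>\bar s$ we also have $v(x,\kappa)\le v(x\sqrt{1-\bar s/\nu},0)$, so rescaling $\Omega$ gives $R\le\nu\epsilon^2+\mathcal P(N+m)/(1-\bar s/\nu)$. Optimizing over $\nu$, or alternatively taking $\lambda_1=0$ and $\nu\to0$, we get
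$$\mathcal P(N+m)\le R\le\min\Big\{\big(\sqrt{\mathcal P(N+m)}+\epsilon\sqrt{\bar s}\big)^2,\ \mathcal P(m)\Big\}. \tag{9}$$

For a positive semidefinite $2\times2$ matrix $\Gamma$, set $\mathbf d:=(1-\lambda_1-\lambda_2,-\lambda_1)^\top$ and
$$\psi(\Gamma):=\inf_\lambda\{\mathbf d^\top\Gamma\mathbf d+\lambda_1^2/N+\lambda_2^2/m\}.$$
If $(\xi,\zeta)$ is centered normal with covariance $\Gamma$, then $\psi(\Gamma)$ is the conditional variance of $\xi$ given $\xi+\zeta+N^{-1/2}Z_1$ and $\xi+m^{-1/2}Z_2$, where $Z_1,Z_2$ are independent standard normal errors. It is concave in $\Gamma$. For fixed $\Gamma$ it is continuous in $(N,m)\in[0,\infty]\times[0,\infty)$.

A *step field* is a positive semidefinite matrix function $\Gamma(t,\omega)$ that, for some integer $K$, is constant on the rectangles
$$[(k-1)b/K,kb/K)\times[l/K,(l+1)/K),\qquad1\le k\le K,\quad1\le l<K^2,$$
and vanishes elsewhere. Step fields form a convex cone. Define
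$$\Phi(N,m,\epsilon):=\sup\Big\{\iint s\psi(\Gamma):\ \Gamma\text{ a step field},\ \iint s\omega^{2\alpha}\Gamma_{11}\le bQ,\ \iint\Gamma_{22}\le\epsilon^2\Big\}.$$

**Lemma 1.** *Let $M\to\infty$ and $(N/M,m/M,\epsilon/\sqrt r)\to(N_*,m_*,\epsilon_*)\in[0,\infty]^3$ along a subsequence. Then $R_n/r\to\Phi_*:=\Phi(N_*,m_*,\epsilon_*)$, and $0<\Phi_*<\infty$. The limit is the same if $R_n$ is computed after Step 1.*

**Proof.** Rescaling $\Omega$ shows that $R_n/r=R(N/M,m/M,\epsilon/\sqrt r)$. Note that $m_*\le1$ and $N_*+m_*\ge w_1$. Either $m\ge M/2$, or $n\ge M/2$ and $\epsilon^2\le Br$. Hence (9) gives $R_n\le Br$.

By (7), $\psi(\Gamma)\le x^2\Gamma_{11}+\Gamma_{22}/\kappa+v(x,\kappa)$. Multiplying by $s$ and integrating gives $\Phi\le R$. A field admissible at the limit, multiplied by a factor just below 1, is eventually admissible for the normalized parameters. Concavity and continuity of $\psi$ therefore give $\liminf R_n/r\ge\Phi_*$.

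For the reverse inequality, approximate $\gamma$ in (8) from below by step functions and use them as the variance of $\xi$. The choices $\zeta=0$ and $\zeta=-\xi$ give
$$\Phi(N,m,\epsilon)\ge\mathcal P(N+m),\qquad\Phi(N,m,\infty)\ge\mathcal P(m). \tag{10}$$
If $\epsilon_*=0$, then eventually $n_*=n$, so $N_*\le1$. If $\epsilon_*=\infty$, then $m_*=1$. In both cases (9) and (10) give $\limsup R_n/r\le\Phi_*$ and $\Phi_*>0$.

Now let $0<\epsilon_*<\infty$. A small field with $\zeta=-\xi$ shows that $\Phi_*>0$. At the limiting parameters, for $x,\kappa>0$,
$$\sup_\Gamma\{\psi(\Gamma)-x^2\Gamma_{11}-\Gamma_{22}/\kappa\}=v(x,\kappa). \tag{11}$$
To see this, restrict $\Gamma$ to the compact convex set $\operatorname{tr}\Gamma\le L$. The expression to be optimized is affine in $\Gamma$ and convex in $\lambda$, so the minimax theorem of Sion (1958) turns the left side into
$$\inf_\lambda\{\lambda_1^2/N_*+\lambda_2^2/m_*+L\,e_+(\lambda)\}.$$
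Here $e_+$ is the positive part of the largest eigenvalue of $\mathbf d\mathbf d^\top-\operatorname{diag}(x^2,1/\kappa)$. It is continuous, tends to infinity with $|\lambda|$, and vanishes exactly on the feasible set of (2). Letting $L\to\infty$ proves (11).

As a function of the two constraint levels, $\Phi$ is finite, concave and nondecreasing. It therefore has a supergradient $(\mu,\nu)\ge0$ at $(bQ,\epsilon_*^2)$, and
$$\Phi_*=\mu bQ+\nu\epsilon_*^2+\sup_{\text{step fields}}\iint[s\psi(\Gamma)-\mu s\omega^{2\alpha}\Gamma_{11}-\nu\Gamma_{22}].$$
Increasing $\mu,\nu$ slightly makes them positive at an arbitrarily small cost. Write $\mu=\Omega^{-2\alpha}$.

For each fixed matrix the integrand is continuous in $(t,\omega)$. Its pointwise supremum, which is $sv$ by (11), is thus the supremum over a countable set of matrices containing zero. Monotone convergence reduces the integral to finitely many matrices and a compact set of $(t,\omega)$. Uniform continuity then lets us choose one matrix on each small rectangle. So the last supremum is $\iint sv$, and $\Phi_*\ge R(N_*,m_*,\epsilon_*)$.

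Fix nearly optimal $\Omega,\nu$ for the limiting parameters, and insert the limiting minimizers of (2) at $(N/M,m/M)$. They lie in $[0,1]^2$, vanish for $x\ge1$, and give weight zero to a sample of limiting size zero. Hence $\limsup R_n/r\le R(N_*,m_*,\epsilon_*)\le\Phi_*$.

Finally, consider Step 1. If the extra sample is discarded infinitely often, then $m_*=0$ and the limiting parameters are unchanged. If the main sample is discarded infinitely often, then $m_*=1$ and either $N_*=0$ or $\epsilon_*=\infty$. By (9) and (10), both limits are then $\mathcal P(1)$. Lemma 1 is proved.

**Lemma 2.** *Let a window $\chi$ have a smooth even $2b$-periodic extension with Fourier coefficients $\hat\chi_l$, and put $[\chi]:=\sum_l(1+|l|)^{\alpha+3}|\hat\chi_l|$. Let $Zg:=D^\alpha(\chi g)-\chi D^\alpha g$, and let $\Pi_L$ be the projection on $\{\varphi_j:j>L\}$. Then for $L\ge1$*
$$\|\Pi_LZg\|+\|Z\Pi_Lg\|\le B[\chi]L^{-1}\|D^\alpha g\|.$$

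**Proof.** Extend all functions evenly and periodically, and use the exponential basis. The ratio $D_{j+l}/D_j$ and its inverse are at most $B(1+|l|)$. The mean value theorem then gives
$$|D_{j+l}^\alpha-D_j^\alpha|\le B(1+|l|)^{\alpha+3}D_j^\alpha/\max(D_j,D_{j+l}).$$
The operator $Z$ is the sum over $l$ of the shifts $j\mapsto j+l$ with weights $\hat\chi_l(D_{j+l}^\alpha-D_j^\alpha)$. The triangle inequality proves Lemma 2.

Let $\mathbb P_2$ be the law of $(V,\Delta)$ and $\mathbb P_1:=(1+u)\mathbb P_2$. The latter is a probability law because $\mathbb Eu=0$ in both models. Define $S_i$ as $\hat S_i$ in Step 2, with $\mathbb P_i$ in place of $\hat{\mathbb P}_i$. Then $S_2=S^C$, and the main sample estimates
$$f^*(t):=(1+u(t,1))f(t)S^C(t)/S_1(t).$$
The bias of $S_1$ may be of order $\epsilon$, so it could affect the sharp constant. The next lemma shows that it does not. The argument is the familiar projection on censoring scores, see van der Laan and Robins (2003).

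**Lemma 3.** *If $S^V(b)$ is bounded away from zero and $\epsilon\to0$, then $S_1/S^C=1+O(\epsilon)$ uniformly on $[0,b]$, and*
$$\int_0^b(f^*-f)^2\frac{S^C}f\le\epsilon^2(1+B\epsilon).$$

**Proof.** Put $\bar u(t):=\mathbb E\{u\mid V\ge t\}$ and $\rho(t):=u(t,0)-\bar u(t)$. On $[0,b]$ we have $|\bar u|\le B\epsilon$. Since $\mathbb P(V\in dt,\Delta=0)=S^VdH^C$, also $\int_0^b|\rho|\,dH^C\le B\epsilon$. Hence
$$\ln\frac{S^C(t)}{S_1(t)}=\int_0^t\frac{\rho}{1+\bar u}\,dH^C=\int_0^t\rho\,dH^C+O(\epsilon^2).$$
This proves the first assertion. Define
$$u_C(V,\Delta):=(1-\Delta)\rho(V)I(V\le b)-\int_0^{\min(V,b)}\rho\,dH^C .$$
Then
$$f^*(t)/f(t)-1=(u-u_C)(t,1)+O(\epsilon^2+\epsilon|u(t,1)|). \tag{12}$$

The variable $u_C$ is the integral of $\rho$ with respect to the censoring martingale. The martingale isometry gives $\mathbb Eu_C^2=\int_0^b\rho^2S^VdH^C$. Fubini's theorem gives
$$\mathbb E\{uu_C\}=\int_0^b\rho(t)[u(t,0)-\bar u(t)]S^V(t)\,dH^C(t)=\mathbb Eu_C^2 .$$
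Therefore $\mathbb E(u-u_C)^2\le\epsilon^2$. Now take the norm of (12) in $L_2(fS^Cdt)$, noting that $fS^C$ is the subdensity of uncensored observations. Lemma 3 is proved.

**Proof of Theorem 1.** We perturb the density by $g$ and choose a missing mechanism that makes the main sample look like an ignorable sample with perturbation $g+h$. The division into subintervals follows EF. The new element is a joint prior for $(g,h)$.

Let $M\to\infty$. By compactness it suffices to consider a subsequence as in Lemma 1, and that lemma also gives $R_n\asymp r$. Fix a step field with $\iint s\omega^{2\alpha}\Gamma_{11}<bQ$, and with either $\iint\Gamma_{22}<\epsilon_*^2$ or $\Gamma_{22}\equiv0$. Such fields suffice to approach $\Phi_*$.

Fix $\eta>0$. Refine the time partition of the field into equal intervals $I_1,\dots,I_K$ on which $s_k:=\min_{I_k}s\ge s/(1+\eta)$. In this proof $K$ is fixed. The windows $\chi_k$ are smooth, supported inside $I_k$, take values in $[0,1]$, and satisfy $\int\chi_k\ge(1-\eta)b/K$.

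*The perturbations.* Put $J:=M^{1/(2\alpha+1)}$, so that $r=J/M=J^{-2\alpha}$. The functions $\phi_{kj}:=\sqrt K\varphi_{Kj}I_{I_k}$, $j\ge1$, are orthonormal. Let $\Gamma_{kj}$ be the value of the field on $I_k$ at $\omega=\pi Kj/(bJ)$. We use only the $O(J)$ indices with $\Gamma_{kj}\ne0$, and for them $j\asymp J$. Sums over these indices, divided by $J$, are Riemann sums for $\iint$.

Take a basis $\{y_i\}$ of the span of $1$ and $S^C$ in $L_2[0,b]$, and cosine polynomials $p_i$ with $\langle p_i,y_l\rangle=I(i=l)$. Set
$$e_{kj}:=\chi_k\phi_{kj}-\sum_i\langle\chi_k\phi_{kj},y_i\rangle p_i .$$
These functions are uniformly bounded and orthogonal to $1$ and $S^C$. Because $y_i$ has bounded variation, integration by parts shows that the inner products above are $O(1/J)$. Likewise $\sup_t|\int_t^be_{kj}|=O(1/J)$ and $\langle e_{kj},\phi_{kj}\rangle\ge1-\eta+o(1)$.

For $e=\sum\beta_{kj}e_{kj}$, and densities with $f/f_0\to1$ uniformly, we have uniformly in $\beta$
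$$\|D^\alpha e\|^2\le(1+o(1))\sum D_{Kj}^{2\alpha}\beta_{kj}^2, \tag{13}$$
$$\int_0^b\frac{e^2S^C}f\le(1+o(1))\sum\frac{\beta_{kj}^2}{s_k},\qquad\int_0^b\Big(\int_t^be\Big)^2\frac{f^C(t)}{S^T(t)}\,dt=o(|\beta|^2). \tag{14}$$
Indeed, the terms with $p_i$ have norm $O(|\beta|J^{-1/2})$, with or without $D^\alpha$. For (13), Lemma 2 moves $D^\alpha$ through each $\chi_k$ with relative error $O(1/J)$. We then use $\chi_k\le I_{I_k}$ and orthonormality, which also give the first part of (14). For the second part, use $(\int_t^be)^2\le B|\beta|^2\min(1/J,b-t)$, the bound $S^T(t)\ge(b-t)/B$, and dominated convergence.

*The prior.* Take a smooth compactly supported density with mean 0, variance 1 and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. Let all coordinates of the vectors $Y_{kj}\in\mathbb R^2$ be independent with this density, and set
$$(\xi_{kj},\zeta_{kj})^\top:=(s_k\Gamma_{kj}/M)^{1/2}Y_{kj},\qquad g:=\sum\xi_{kj}e_{kj},\qquad h:=\sum\zeta_{kj}e_{kj}.$$
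Let $f:=f_0+gI_{[0,b]}$ and $w(t,\delta):=w_\delta(1+u(t,\delta))$, where $u=0$ for $t>b$ and otherwise
$$u(t,1):=\frac{h(t)}{f(t)},\qquad u(t,0):=\frac{\int_t^bh}{S^T(t)} . \tag{15}$$
Then $1+u$ is the likelihood ratio for $(V,\Delta)$ of the lifetime density $f+h$ to $f$. Orthogonality to $1$ and $S^C$ shows that $\mathbb P(\Delta=1)$ is the same under $f_0$, $f$ and $f+h$.

Consequently, $w$ has the prescribed means $w_\delta$. In either missing model, the main sample has exactly the law of an ignorable sample with lifetime density $f+h$. The probabilities of the missing cases do not depend on $Y$.

*Membership in the class.* At each $t$, both $g$ and $h$ are sums of $O(J)$ independent centered terms bounded by $BM^{-1/2}$. Their derivatives are $O(J^2)$. Hoeffding's inequality on a grid of mesh $M^{-3}$ gives $\|g\|_\infty+\|h\|_\infty\le q\sqrt r=o(q^{-2})$ with probability tending to one. On this event $|g|\le f_0/q$ and $0\le w\le1$ for large $n$.

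By Chebyshev's inequality, in probability,
$$\sum D_{Kj}^{2\alpha}\xi_{kj}^2\to\iint s_k\omega^{2\alpha}\Gamma_{11}<bQ,\qquad r^{-1}\sum\zeta_{kj}^2/s_k\to\iint\Gamma_{22}.$$
Moreover, $\mathbb Eu^2$ is the sum of the two integrals in (14) with $e=h$. Changing one vector $Y_{kj}$ changes the last two sums by $O(1/J)$ and the supremum norms by $O(M^{-1/2})$.

Let $\mathcal A_{kj}$ be the event that, for *every* value of $Y_{kj}$ in its support, $(f,w)\in\mathcal M_n(Q,\epsilon)$ and $\|g\|_\infty+\|h\|_\infty\le q^{-2}$. This event depends only on the other vectors. By the above and (13)–(14), $\min_{kj}\mathbb P(\mathcal A_{kj})\to1$. Bessel's inequality gives
$$\sup_{\mathcal M_n(Q,\epsilon)}\mathbb E\|\tilde f-f\|^2\ge\sum_{kj}\mathbb E\{I(\mathcal A_{kj})\langle\tilde f-f,\phi_{kj}\rangle^2\}, \tag{16}$$
where the right side is also averaged over the prior.

*The Bayes risk.* Condition on the other vectors, within $\mathcal A_{kj}$. The target $\langle f,\phi_{kj}\rangle$ is affine in $\xi_{kj}$, with slope at least $1-\eta+o(1)$. By (14), the Fisher information of the two samples for $(\xi_{kj},\zeta_{kj})$ is at most
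$$\frac{1+o(1)}{s_k}\left[N\begin{pmatrix}1&1\\1&1\end{pmatrix}+m\begin{pmatrix}1&0\\0&0\end{pmatrix}\right].$$

We use the van Trees inequality (Gill and Levit, 1995). For a smooth model with information at most $\mathcal I$, and a smooth compactly supported prior with information $\mathcal I_0$, it bounds the Bayes risk for $\mathbf a^\top Y$ from below by $\mathbf a^\top(\mathcal I+\mathcal I_0)^{-1}\mathbf a$. Here the likelihood of each observation is affine in $Y_{kj}$ and its ratio to the anchor likelihood is close to 1, so the inequality applies.

When $\mathcal I_0$ is the identity, this bound is the normal conditional variance that defines $\psi$. Hence each term in (16) is at least
$$(1+o(1))\frac{(1-\eta)^2}{1+\eta}\,\frac{s_k}M\,\psi(\Gamma_{kj}),$$
with $\psi$ evaluated at $(N/M,m/M)$. After summation, the lower limit of the minimax risk divided by $r$ is at least $(1-\eta)^2(1+\eta)^{-2}\iint s\psi(\Gamma)$, now at $(N_*,m_*)$. Let $\eta\to0$, take the supremum over fields, and apply Lemma 1. This proves (4).

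If $M$ is bounded, then $m$ and $q$ are bounded and $\epsilon$ is eventually bounded away from zero. Let $g$ be a small fixed nonzero cosine polynomial orthogonal to $1$ and $S^C$, and use (15) with $h=-g$. This pair and the ignorable pair with density $f_0$ both belong to the class. They give the same law of the main sample, and the likelihood ratio of the extra samples is bounded above and below. The sum of their two risks is therefore at least $\|g\|^2/B$. Theorem 1 is proved.

**Proof of Theorem 2.** By Lemma 1 we may compute $R_n$ after Step 1. Each retained sample then has size at least $M/q$, each pilot has size at least $M/q^2$, and $\epsilon^2\le qr$. All bounds below are uniform over the class.

*The pilots.* For $L$ observations, the Dvoretzky–Kiefer–Wolfowitz inequality bounds by $2e^{-2Lz^2}$ the probability that an empirical distribution function deviates by more than $z$ (Massart, 1990). Take $z=q^2M^{-1/2}$. Outside an event of probability $Be^{-2q^2}$, the estimate $\hat w_1$ and the subdistribution functions of $\hat{\mathbb P}_i$ are within $Bq^2M^{-1/2}$ of $w_1$ and those of $\mathbb P_i$. Because of the truncation, the exceptional event contributes $o(r)$ to the MISE. We condition on pilots outside it.

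In the exponent of $\hat S_i$, first replace the denominator by $\mathbb P_i(V\ge z)$, which is bounded away from zero on $[0,b]$. Then integrate by parts. This gives $\hat S_i/S_i=1+O(q^2M^{-1/2})$ uniformly on $[0,b]$. Another integration by parts, with (1) and Lemma 3, gives
$$\hat s_k=\ell_k^{-1}\int\chi_k^2f/S^C+O(Kq^2M^{-1/2}+K\epsilon).$$
Since $f/f_0\to1$ and $K\to\infty$, we get $\hat s_k/s(t)\to1$ uniformly in $k$ and in $t$ from the support of $\chi_k$. Also $\hat N/N\to1$ if the main sample is retained.

Recall that $v$ is nondecreasing in $\kappa$ and $\sum\chi_k^2=1$. For some $\eta_n\to0$, the value $\hat R(\Omega,(1+\eta_n)\nu)$ is therefore at most $(1+\eta_n)^2$ times the expression in braces in (3). So the pair chosen in Step 3 satisfies
$$\hat R(\Omega,\nu)\le(1+o(1))R_n. \tag{17}$$
If $m=0$, then (2) is infeasible for $x^2<1-1/\kappa$. In that case finiteness of $\hat R$ forces $\hat s_k\le\nu$ for all $k$. Hence all the weights are defined.

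*The bias.* For a function $F$ write $F_{kj}:=\langle F,\chi_k\varphi_j\rangle$. The system $\{\chi_k\varphi_j\}$ is a Parseval frame, and $f\le q$ for large $n$. Thus
$$\|\hat f-f\|^2\le\sum_{kj}(\lambda_{1kj}\hat\theta_{1kj}+\lambda_{2kj}\hat\theta_{2kj}-f_{kj})^2 .$$
Put $h:=f^*-f$, or $h:=0$ if the main sample is discarded. The conditional means of $\hat\theta_{1kj}$ and $\hat\theta_{2kj}$ are the coefficients of functions within $Bq^2M^{-1/2}=o(\sqrt r)$ in norm of $f+h$ and $f$, respectively. By (7), the square root of the total squared bias is at most
$$\Big[\Omega^{-2\alpha}\sum_k\|\Pi_qD^\alpha(\chi_kf)\|^2+\nu\sum_k\|\chi_kh\|^2/\hat s_k\Big]^{1/2}+o(\sqrt r).$$
By Lemma 3 the second sum is at most $(1+o(1))\epsilon^2$.

For the first sum, $[\chi_k]\le BK^{\alpha+6}$, and every power of $K$ is $o(q)$. Lemma 2 gives
$$\Big[\sum_k\|\Pi_qD^\alpha(\chi_kf)\|^2\Big]^{1/2}\le\|D^\alpha g\|+\Big[\sum_k\|\Pi_q(\chi_kD^\alpha f_0)\|^2\Big]^{1/2}+o(1).$$
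The maps $F\mapsto(\Pi_q(\chi_kF))_k$ are contractions and tend to zero on every cosine polynomial. They therefore tend to zero on $D^\alpha f_0\in L_2$. So the first sum is at most $bQ+o(1)$.

*The variance.* For $j>q$, integration by parts gives
$$\int\chi_k^2\varphi_j^2=\ell_k/b+O(1/q)=(1+o(1))\ell_k/b .$$
If the main sample is retained, also $\int_0^b|u(t,1)|\,dt\le B\epsilon=o(\ell_k)$. Bounding variances by second moments,
$$\operatorname{Var}\hat\theta_{1kj}\le\frac{1+o(1)}{\hat N}\int\chi_k^2\varphi_j^2\,(1+u(t,1))\,s\,dt\le(1+o(1))\frac{\ell_k\hat s_k}{b\hat N}.$$
The same bound, with $m$ in place of $\hat N$, holds for the independent statistic $\hat\theta_{2kj}$.

Monotonicity gives $\sum_{j>q}\hat v(x_j,\kappa)\le(b\Omega/\pi)\int_0^1\hat v(z^\alpha,\kappa)\,dz$. So the frequencies $j>q$ contribute at most $1+o(1)$ times the last term of $\hat R$. The frequencies $j\le q$ contribute at most $BKq^2/M=o(r)$. Together with (17) and $R_n\asymp r$, this proves the local assertion.

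For $\alpha>1/2$ the global Sobolev ball is compact in $C[0,b]$. Any sequence of densities satisfying the global conditions thus has a subsequence converging uniformly to a positive continuous function, which we use to define $s$. The comparison leading to (17) shows that this changes $R_n$ by a factor $1+o(1)$. Lemma 2 bounds the first bias sum directly by $\|D^\alpha f\|^2+o(1)$, and the rest of the proof is unchanged. Theorem 2 is proved.

**Proof of the corollaries.** The condition $M\to\infty$ is equivalent to $\min(\epsilon,1/m)\to0$. Theorems 1 and 2 then give the first part of Corollary 1. Its second part is the case $\epsilon_*=\infty$ of Lemma 1, together with (9) and (10).

Let $m=0$. If $\nu<\bar s$, the integral in (3) is infinite, because (2) is infeasible for $x^2<1-1/\kappa$. For $x,\kappa\le1$, the minimizer is the smaller root of $(1-\lambda)^2=x^2(1-\kappa\lambda^2)$, which is (5). Minimizing (3) over $\Omega$ gives (6).

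Since $\Psi$ is increasing, (6) yields $R_n\ge\mathcal P(N)+\bar s\epsilon^2$. This and (9) prove the last assertion of Corollary 2.

**Proof of Theorem 3.** We consider $c\le1$, so that $M=n$ for both classes and $N/M=w_1$. Take $\nu\ge2\bar s$. All integrands below are set to zero for $\omega\ge\Omega$. For $\omega<\Omega$, let $\lambda$ be given by (5), and put
$$y:=\sqrt{1-\kappa+\kappa x^2},\qquad a:=\frac{1+x/y}{1+xy},\qquad\gamma:=\frac{1-x}{w_1x}.$$
Direct calculation gives $a-\lambda=x/y$, $a-1=\kappa\lambda x/y$ and $xa=(1-\lambda)/y$. Using the equation for $\lambda$ and $y<1$, we get
$$(a-\lambda)^2=x^2a^2+(a-1)^2/\kappa,\qquad1-x<\lambda<a(1-x). \tag{18}$$

Choose $\Omega$ so that $\iint s\omega^{2\alpha}a^2\gamma=bQ$. This is possible because the integral is proportional to $\Omega^{2\alpha+1}$. Define
$$bQ_0:=\iint s\omega^{2\alpha}\gamma<bQ,\qquad c^2:=\iint(a-1)^2\gamma .$$
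The number $c$ is positive, continuous in $\nu$, and tends to zero as $\nu\to\infty$. So every sufficiently small $c$ arises in this way.

Apply the construction in the proof of Theorem 1 to the field $\gamma\,(a,1-a)^\top(a,1-a)$. More precisely, first reduce $\gamma$ slightly and set it to zero near $\omega=0$. Then approximate $\gamma$ and $a$ by step functions, so that the three constraints for $Q$, $Q_0$ and $c$ are strict.

By (13), we may include in $\mathcal A_{kj}$ the requirement that the ignorable pair with density $f+h$ belongs to $\mathcal M_n(Q_0,0)$. That pair and $(f,w)$ generate the same law of the data.

Let $\theta^*,\theta,\tilde\theta$ be the coefficients of $f+h$, $f$, $\tilde f$ with respect to $\phi_{kj}$. Given the other prior vectors, $\theta^*$ and $\theta$ are affine in $\xi_{kj}+\zeta_{kj}$. This variable has variance $s_k\gamma/M$, and the two slopes are in the ratio $1:a$. For $W>0$,
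$$W(\tilde\theta-\theta^*)^2+(\tilde\theta-\theta)^2=(W+1)\Big(\tilde\theta-\frac{W\theta^*+\theta}{W+1}\Big)^2+\frac W{W+1}(\theta-\theta^*)^2 .$$
Bound the expectation of the first term by the van Trees inequality, and that of the second by the conditional variance of $\theta-\theta^*$. Note that $(W+a)^2/(W+1)\ge W+2a-1$.

Let $\mathcal R_0$ and $\mathcal R_1$ be the maximal risks of $\tilde f$ over $\mathcal M_n(Q_0,0)$ and $\mathcal M_n(Q,\epsilon)$. Summing over $(k,j)$ and then removing the approximations gives
$$\liminf\frac{W\mathcal R_0+\mathcal R_1}r\ge\iint s\Big[(W+2a-1)\frac{1-x}{w_1}+\frac W{W+1}(a-1)^2\gamma\Big].$$
By (8) and the assumed efficiency, $\mathcal R_0/r\to\iint s(1-x)/w_1$. Subtract this term and let $W\to\infty$. With $F(l):=(a-l)^2\gamma+l^2/w_1$, we obtain
$$\liminf\frac{\mathcal R_1}r\ge\iint s\Big[(2a-1)\frac{1-x}{w_1}+(a-1)^2\gamma\Big]=\iint sF(1-x).$$
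The quadratic $F$ is strictly decreasing for $l<a(1-x)$. Therefore (18) gives
$$\iint sF(1-x)>\iint sF(\lambda)=bQ\,\Omega^{-2\alpha}+\nu c^2+\iint\frac{s\lambda^2}{w_1}\ge R(w_1,0,c)=\frac{R_n}r .$$
The gap depends on neither $n$ nor the estimator. Theorem 3 is proved.

## 5. Conclusion

Under Assumptions 1–4, formula (3) gives the exact asymptotic value of two kinds of information about MNAR data: a mean square bound on the missing mechanism and an extra sample. The sharp bound of EF is the case $m=\epsilon=0$. Not knowing the censoring distribution costs nothing asymptotically, although its estimate from the main sample is biased. Not knowing $(Q,\epsilon)$ does have a cost.

Several questions remain open: (i) the exact price of adaptation in Theorem 3; (ii) the sharp constant when (1) is replaced by a uniform bound or a smoothness condition; (iii) an extra sample drawn only from the missing cases; (iv) performance for small samples.
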